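# Private Sketches for ℓ₁ Regression Are Hard at Every Constant Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares has efficient differentially private summaries whose error does not grow with the number $n$ of records. For $\ell_1$ regression, the private sparse sketches of Das and Dasgupta have error bounds of order $n$. We show that no efficient design does substantially better, assuming the noisy planted constraint satisfaction conjecture of Feldman, Perkins and Vempala. For all constants $K$ and $\eta>0$, no polynomial-time private sketch, in any format, approximates the $\ell_1$ objective with distortion $K$ and additive error $n^{1-\eta}$, even in dimension $n^\eta$. The proof rests on a new fact about bounded independence: a product of $D$ linear forms can lose all but an exponentially small part of its $L_1$ norm under an $sD$-wise uniform distribution, for every constant $s$. For sketches that are matrices, one-way functions suffice. For sketch-and-solve with a noisy linear sketch, we prove an unconditional lower bound of $\Omega(n/\log^3 n)$, even when all randomness is hidden.

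## 1 Introduction

Least absolute deviation regression is a standard replacement for least squares on data with outliers, such as incomes or medical costs. Given features $X$ and responses $y$, let $A=[X\ y]$ and $\beta_{-1}=[\beta^\top,-1]^\top$. The problem is
$$
\min_\beta\|X\beta-y\|_1=\min_\beta\|A\beta_{-1}\|_1 .
$$
One such problem can be solved under differential privacy (DP) by private gradient descent. A *private sketch* is meant to do more. It is released once, and analysts later choose responses, features and constraints. It must therefore approximate $\|Av\|_1$ for vectors $v$ that the data owner does not know in advance.

For the squared loss, a noisy copy of $A^\top A$ or a private random projection does this (Blocki et al., 2012; Sheffet, 2017). For the $\ell_1$ loss, Das and Dasgupta (2025) add noise to the constant-distortion sketch of Munteanu et al. (2023). They show that the noise contributes order $n$ to the objective when the sketching matrix is public. Hiding the matrix reduces the noise, but their error bound remains proportional to $n$. They ask for lower bounds under hidden randomness, and for $\ell_1$ sketches that amplify the noise less. We study the question behind both requests: *can any efficient private sketch preserve the $\ell_1$ objective up to a constant factor and a small additive error?*

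Our main result, Theorem 5.5, gives a negative answer under a conjecture of Feldman et al. (2018). It rules out every constant distortion together with additive error $\mathrm{poly}(d)\cdot n^{1-\Omega(1)}$, where $d$ is the number of columns. The mechanism may be adaptive and nonlinear, and its output may be any efficiently queryable data structure. The obstacle is computational, since an exponential-time mechanism achieves distortion $1+\mu$ with additive error polylogarithmic in $n$ (Section 6).

Two further theorems need weaker assumptions for more restricted sketches. Theorem 5.6 assumes only one-way functions and applies when the release is a matrix that embeds the data. Theorem 4.5 is unconditional. It shows that sketch-and-solve on $SA+E$, with $S$ and $E$ hidden and arbitrarily distributed, has additive error $\Omega(n/\log^3 n)$ at any constant distortion.

The main difficulty is the large distortion. With accurate answers, a reduction could subtract queries from each other to isolate a small signal. Answers that are correct only up to a factor $K$ do not allow this. We need a hidden direction in which the loss itself changes by more than a factor $K$, although all moments up to a high order stay the same. We construct one from a product of linear forms. The corner of $|x|$ at zero looks the same at every scale, and each scale can be used to hide the change from a further set of moments. These contributions form a harmonic series, and its divergence gives the theorem.

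## 2 Related Work

**Private sketches for regression.** Private projections for least squares were studied by Blocki et al. (2012) and Sheffet (2017), and fast versions by Lev et al. (2026). The $\ell_1$ lower bound of Das and Dasgupta (2025) concerns public sketching matrices, and its order-$n$ form concerns one construction. Theorem 4.5 covers all linear sketches with hidden randomness.

**Hardness of private release.** Dwork et al. (2009) derived hardness from signatures and from traitor tracing. For unrestricted output formats, later results use queries that evaluate a cryptographic decryption algorithm (Kowalczyk et al., 2016, 2018). Our row-by-row hybrid follows this line of work, and is also related to the lower bound for stateless mechanisms of Dwork et al. (2012). For natural queries, Ullman and Vadhan (2020) and Ghazi et al. (2026) prove hardness when the output is a dataset. The latter rule out $k$-means coresets with distortion sufficiently close to one. Theorem 5.5 restricts neither the format nor the constant. Theorem 5.6 combines the Ullman–Vadhan argument with tensoring, as used for matrix norms by Bhaskara and Vijayaraghavan (2011).

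**Planted constraint satisfaction.** Feldman et al. (2018) prove lower bounds matching their conjecture for statistical algorithms. Kothari et al. (2017) give corresponding sum-of-squares bounds for refutation. Recent attacks on noisy linear equations concern specially constructed expanders (Błasiok et al., 2026) or large fields (arXiv:2612.38101), whereas we use random Boolean clauses of constant arity. Mapping clauses to low-degree monomials is an idea we take from Daniely (2016). His reduction uses the sign of a polynomial, so it can ignore rare large values. An $\ell_1$ objective cannot.

**Bounded independence and dual polynomials.** Bounded independence fools halfspaces (Diakonikolas et al., 2010) and suffices for stable sketches (Kane et al., 2010). Proposition 5.1 is a limitation for products of many linear forms. We use interpolation at square nodes, as in Špalek (2008), and the spectral estimate from the pattern matrix method of Sherstov (2011). We prove the versions we need.

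## 3 Preliminaries

A dataset is a matrix $A\in\mathbb R^{n\times d}$ whose rows have Euclidean norm at most $1$. The response is counted among the columns. Two datasets are neighbouring if they differ in one row.

**Definition 3.1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$ for all neighbouring $A,A'$ and all events $\mathcal O$. We call $\mathcal M$ *private* if this holds with $\varepsilon=\ln n$ and $\delta=1/(10n)$.

These parameters are weak, so our lower bounds cover the usual ones.

**Definition 3.2 (Sketches, solvers and testers).** Each of the following consists of a mechanism $\mathcal M$ and a decoder that sees $\mathcal M(A)$ and a query. For each fixed dataset and query, the decoder must succeed with probability at least $3/4$. The vectors $v,v'$ have norm at most $1$.

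- A *$(K,\Delta)$-sketch*, given $v$, returns a number between $\|Av\|_1-\Delta$ and $K\|Av\|_1+\Delta$.
- A *$(K,\Delta)$-solver*, given $v,v'$, returns $\beta\in[0,1]$ whose loss $\|A(\beta v+(1-\beta)v')\|_1$ is at most $K\cdot\mathrm{OPT}+\Delta$, where $\mathrm{OPT}$ is the minimum over $[0,1]$.
- A *$(K,\Delta)$-tester*, given $v$ and a positive threshold $\tau\ge\Delta$, rejects if $\|Av\|_1\le\tau$ and accepts if $\|Av\|_1\ge K\tau$.

It is *efficient* if both the mechanism and the decoder run in polynomial time.

A solver fits one bounded coefficient, with response $Av'$ and feature $A(v'-v)$. It is enough to prove lower bounds for testers.

**Lemma 3.3 (Reduction to testing).** A $(K,\Delta)$-sketch gives a $(K+3,\Delta)$-tester. A $(K,\Delta)$-solver for $2n\times(d+1)$ datasets gives a $(9(K+1)^2,\Delta)$-tester for $n\times d$ datasets. Efficiency and the privacy parameters $(\varepsilon,\delta)$ are preserved.

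*Proof.* For a sketch, accept when the estimate exceeds $(K+1)\tau$.

For a solver, append a zero column and then $n$ rows equal to $e_{d+1}$. Put $\tau'=3(K+1)\tau$. If $\tau'>n$, reject, since $\|Av\|_1\le n$. Otherwise use $v'=(\tau'/n)e_{d+1}$, so that the loss is $\beta\|Av\|_1+(1-\beta)\tau'$. If $\|Av\|_1\le\tau$, a correct answer has $\beta\ge2/3$. If $\|Av\|_1\ge3(K+1)\tau'$, it has $\beta\le1/3$. ∎

To allow for the doubled number of rows, all proofs below for testers use only $e^\varepsilon\le2n$ and $\delta\le1/(10n)$.

We now state the assumption. Let $U$ be the uniform distribution on $\{\pm1\}^k$. A distribution $Q$ on $\{\pm1\}^k$ is *$r$-wise uniform* if any $r$ of its coordinates are uniform. A *clause* on $\kappa$ variables is an ordered $k$-tuple of literals on distinct variables. For an assignment $\sigma\in\{\pm1\}^\kappa$, the distribution $Q_\sigma$ picks the variables uniformly, and negates them so that the literal values under $\sigma$ have law $Q$.

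**Hypothesis 3.4 (Noisy planted CSP).** There is $\gamma>0$ such that the following holds for every sufficiently large $r$, every fixed $r$-wise uniform $Q$, and every $\alpha\in(0,1)$. No randomized polynomial-time algorithm, given $\kappa^{\gamma r}$ independent clauses, decides with probability $2/3$, for all large $\kappa$, whether they are uniform or are drawn from $((1-\alpha)Q+\alpha U)_\sigma$ for some unknown $\sigma$.

Conjecture 1.5 of Feldman et al. (2018) implies this with $\gamma=1/2$. Any positive $\gamma$ suffices here.

## 4 Linear Sketches with Hidden Randomness

We first show that a private mechanism cannot distinguish two particular data distributions unless its answer depends on columns that the query does not use. Section 5 reuses this argument.

### 4.1 The hard instance

**Lemma 4.1 (Matching moments).** Let $t\ge1$, let $\theta_j=j^2/t^2$ for $0\le j\le t$, and let $0<\theta_*\le1/(4t^2)$. There are distributions $\nu_0,\nu_1$ on $\{\theta_*,\theta_0,\dots,\theta_t\}$ with the same first $t$ moments such that
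$$
\nu_1(\theta_*)\ge\tfrac12,\qquad \nu_0(\theta_*)=0,\qquad \nu_0(\theta_j)\le2\theta_*/\theta_j\quad(1\le j\le t).
$$

The proof is in Appendix A. For $a\in\{0,1\}$, define $\mu_a$ on $\{0,1\}^T$ by drawing $\theta\sim\nu_a$ and then $T$ independent Bernoulli$(\theta)$ bits. The distributions $\mu_0$ and $\mu_1$ agree on any $t$ coordinates. We store these bits in the dataset through an encoding.

**Definition 4.2 (Encoding).** An encoding of width $d_0$ consists of a random key $x\in\mathbb R^{d_0}$ and distributions $\mathrm{Enc}_x(0),\mathrm{Enc}_x(1)$ on $\mathbb R^{d_0}$. For each bit $b$, the law of $Z_b=\langle\mathrm{Enc}_x(b),x\rangle$ must be the same for all keys.

Let $\mathcal C=\{\pm e_1,\dots,\pm e_h\}\subset\mathbb R^h$. The columns are divided into $2hT$ blocks of width $d_0$, indexed by $[T]\times\mathcal C$. A *selector* $c\in\mathcal C^T$ *opens* the $T$ blocks $(j,c_j)$.

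> **Algorithm 1** Dataset and query
>
> **Require:** An encoding, tables $B^1,\dots,B^n\in\{0,1\}^{[T]\times\mathcal C}$, a selector $c$.
> **Ensure:** A dataset $A$ and a query $v_c$.
> 1. Draw an independent key $x_{j,c'}$ for each block $(j,c')$.
> 2. Fill block $(j,c')$ of row $i$ with an independent sample of $\mathrm{Enc}_{x_{j,c'}}(B^i_{j,c'})$.
> 3. Let $v_c$ contain the key in each opened block, and zeros elsewhere.
> 4. Scale the rows and the query by fixed factors into the unit ball, and pad with zero columns.

We run a tester on this instance in the following experiments. In each, $c$ is uniform.

- In $H_i$, for $0\le i\le n$, row $l$ independently draws $b^l\sim\mu_1$ if $l\le i$ and $b^l\sim\mu_0$ otherwise. Its table is $B^l_{j,c'}=b^l_j$ for all $c'$.
- $G_{i,a}$, for $i\in[n]$ and $a\in\{0,1\}$, is $H_{i-1+a}$ with a different table in row $i$. Draw $u_1,\dots,u_T\in\{\pm1\}^h$ uniformly subject to $\langle u_j,c_j\rangle=(-1)^{b^i_j}$, and set $B^i_{j,c'}=\mathbf 1\{\langle u_j,c'\rangle=-1\}$.

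Thus $G_{i,a}$ and $H_{i-1+a}$ have the same opened entries. In $H_0$ and $H_n$, the unscaled loss $\|Av_c\|_1$ is a sum of $n$ i.i.d. terms, with respective means $M_0$ and $M_1$ given by
$$
M_a=\int F\,d\nu_a,\qquad F(\theta)=\mathbb E\Big|\sum_{j=1}^T Z^{(j)}_{b_j}\Big|. \tag{1}
$$
Here the $b_j$ are independent Bernoulli$(\theta)$ bits and the $Z^{(j)}_b$ are independent copies of $Z_b$.

### 4.2 The effect of privacy

The *leakage* of an experiment is the absolute change in the tester's acceptance probability when all unopened table entries are overwritten with $1$.

**Lemma 4.3 (Privacy forces leakage).** Fix a threshold and a tester whose mechanism is $(\varepsilon,\delta)$-DP. If all the experiments $H_i$ and $G_{i,a}$ have leakage at most $\xi$, then
$$
\Big|\Pr_{H_n}[\text{accept}]-\Pr_{H_0}[\text{accept}]\Big|\le n\big(4\xi+\delta+2e^\varepsilon h^{-t/2}\big).
$$
In particular, the difference is at most $0.3$ when $e^\varepsilon\le2n$, $\delta\le1/(10n)$, $h^{t/2}\ge40n^2$ and $\xi\le1/(40n)$.

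In $G_{i,a}$, row $i$ gives different bit patterns to very many selectors. A private output cannot correlate with enough of them to reveal $a$. The proof is in Appendix A.

### 4.3 Lower bound

**Definition 4.4 (Hidden-randomness sketches).** Let $\mathcal F_{\rm hid}$ be the family of mechanisms that release $(SA+E,w)$, where $(S,E,w)$ has any joint distribution independent of $A$, and $S$ has any number of rows. A decoder is *local* if it reads only $w$ and the columns of $SA+E$ in the support of its query.

Privacy is required only of the release, so $S$ may stay secret. Evaluating or minimising $\|\mathrm{diag}(w)(SA+E)v\|_1$ is local. So are median estimators and any denoising applied to the selected columns.

**Theorem 4.5 (Lower bound for hidden sketches).** There is an absolute constant $C$ such that the following holds for $n\ge C$, $K\ge1$ and $d\ge CK^2\log^3n$. Every private $(K,\Delta)$-tester with a mechanism in $\mathcal F_{\rm hid}$ and a local decoder has
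$$
\Delta\ge\frac{n}{CK^3\log^3n}.
$$

*Proof.* Use the encoding with $d_0=1$, $x=1$ and $\mathrm{Enc}(b)=\pm b$, with a uniform sign. Set
$$
h=2,\qquad t=\lceil2\log_2(40n^2)\rceil,\qquad T=\lceil(800K)^2t^3\rceil,\qquad \theta_*=1/T.
$$
There are $4T$ columns. Scale the rows by $1/(2\sqrt T)$ and the query by $1/\sqrt T$. The view of a local decoder depends only on the opened columns of $A$, so all leakages are zero.

Since $F(\theta)\le\sqrt{T\theta}$, Lemma 4.1 gives
$$
M_0\le\frac{2t}{\sqrt T}\sum_{j=1}^t\frac1j\le\frac{4t^{3/2}}{\sqrt T}\le\frac1{200K}.
$$
By Markov's inequality, the unscaled loss in $H_0$ is at most $n/(10K)$ with probability at least $0.95$.

In $H_n$, each row has exactly one nonzero opened entry with probability at least $\frac12(1-1/T)^{T-1}\ge1/(2e)$. For large $n$, the unscaled loss is therefore at least $n/10$ with probability at least $0.95$.

If $\Delta\le\tau:=n/(20KT)$, then at threshold $\tau$ the tester accepts with probability at most $0.3$ in $H_0$ and at least $0.7$ in $H_n$. This contradicts Lemma 4.3. ∎

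The bound passes to sketches and solvers, with the change of $K$ in Lemma 3.3. For solvers, the appended column of the sketch is independent of $A$ and can be included in $w$.

## 5 Arbitrary Efficient Sketches

A general mechanism can read the unopened columns. To keep the leakage small, we need an encoding that hides its bit from anyone without the key, and for which $\mathbb E|Z_0|$ is far smaller than $\mathbb E|Z_1|$.

A degree-$D$ polynomial in the literal values of a clause is an inner product in dimension $\kappa^D$. An $r$-wise uniform planting stays hidden for $\kappa^{\gamma r}$ samples. Since $n$ may be any polynomial in the dimension, we need $r/D$ to be arbitrarily large.

### 5.1 Bounded independence and the $L_1$ norm of a product

Write $z\in\{\pm1\}^{mD}$ as $D$ groups $z^{(1)},\dots,z^{(D)}$ of $m$ signs. Let $g$ denote the sum of the signs in a group, and let
$$
\Pi(z)=\prod_{j=1}^Dg(z^{(j)}).
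$$

**Proposition 5.1 (Removing the $L_1$ mass).** There is an absolute constant $c_1>0$ with the following property. For every sufficiently large even $m$, there is $\zeta\in(0,1/2)$ such that, for all sufficiently large $D$, some $\lfloor c_1D\ln m\rfloor$-wise uniform distribution $Q$ with rational probabilities satisfies
$$
\mathbb E_Q|\Pi|\le e^{-\zeta D}\,\mathbb E_U|\Pi| .
$$

The proof uses two lemmas. The first gives many tests for the corner of $|g|$, one at each scale $q$, that can be applied to the same group simultaneously.

**Lemma 5.2 (Tests at all scales).** There is an absolute constant $\lambda\in(0,1)$ such that the following holds for even $m\ge128$. For integers $1\le q\le\sqrt{m/128}$, put $r_q=\lfloor m/(128q^2)\rfloor$. There are functions $\psi_q:\{\pm1\}^m\to\mathbb R$ such that, under the uniform distribution:

1. $\sum_q|\psi_q|\le1$ everywhere;
2. $\psi_q$ is orthogonal to every polynomial of degree at most $r_q$;
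3. $\mathbb E[|g|\psi_q]\ge\lambda\max\{\mathbb E|g\psi_q|,\ (q/m)\,\mathbb E|g|\}$.

**Lemma 5.3 (A high-degree test for bias).** For each $\lambda\in(0,1)$ there is $\lambda'>0$ with the following property. For every $k\ge1$, some $\varphi_k:\{\pm1\}^k\to[-1,1]$ has no Fourier coefficient of degree at most $\lambda'k$, and satisfies $\varphi_k(s)\ge1-2e^{-\lambda'k}$ whenever $\sum_js_j\ge\lambda k/2$.

Under the distribution weighted by $|\Pi|$, about $Dq/m$ groups show a biased sign at scale $q$, and each such sign has degree about $m/q^2$. Testing the bias at all scales at once therefore has degree about $\sum_qD/q\asymp D\ln m$. We obtain $Q$ by subtracting this test from the uniform density. The full proofs are in Appendix B.

### 5.2 Hardness for every output format

Fix $Q$ from Proposition 5.1 and let $Q'=(1-2^{-D})Q+2^{-D}U$. Represent a literal by $\pm e_i\in\mathbb R^\kappa$. Map a clause of arity $mD$ to $y_1\otimes\cdots\otimes y_D$, where $y_j$ is the sum of the literals in group $j$.

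The *clause encoding* has key $x=\sigma^{\otimes D}$ for a uniform $\sigma\in\{\pm1\}^\kappa$. It encodes $1$ by a uniform clause and $0$ by a clause from $Q'_\sigma$. Since $\langle y_1\otimes\cdots\otimes y_D,x\rangle=\prod_j\langle y_j,\sigma\rangle$, the variables $Z_1$ and $Z_0$ are distributed as $\Pi$ under $U$ and under $Q'$, respectively.

**Lemma 5.4 (Gap in the loss).** Fix $K\ge1$, $t\ge1$ and a sufficiently large even $m$. For all sufficiently large $D$, there are $T$ and a rational $\theta_*\le1/(4t^2)$, independent of $\kappa$, for which the clause encoding has $M_1>KM_0$.

**Theorem 5.5 (Hardness at every constant distortion).** Assume Hypothesis 3.4. Fix $K\ge1$ and $\eta\in(0,1)$, and let $d=\lceil n^\eta\rceil$. There is no efficient private $(K,n^{1-\eta})$-sketch, solver or tester that works for all sufficiently large $n$.

*Proof sketch.* By Lemma 5.4, a tester distinguishes $H_0$ from $H_n$. By Lemma 4.3, some experiment then has leakage greater than $1/(40n)$. The query contains no key of an unopened block, so this leakage distinguishes planted clauses from uniform ones. The full proof is in Appendix B.

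### 5.3 Hardness for matrices from one-way functions

A standard $\ell_1$ solver takes a matrix as input, with any weights absorbed into its rows. For this format a weaker assumption suffices.

**Theorem 5.6 (Hardness of private embeddings).** Assume that one-way functions exist. Fix $K\ge1$ and $\eta\in(0,1)$, and let $d=\lceil n^\eta\rceil$. No polynomial-time private mechanism outputs, for all large $n$ and every $A$, with probability at least $3/4$, a matrix $\tilde A$ satisfying
$$
\|Av\|_1-n^{1-\eta}\le\|\tilde Av\|_1\le K\|Av\|_1+n^{1-\eta}\qquad\text{for all }\|v\|_2\le1 .
$$

The proof is in Appendix C.

## 6 Discussion

**The role of running time.** Rounding rows and queries to a $1/n$-net of the unit ball changes $\|Av\|_1$ by $O(1)$, and the net has $e^{O(d\log n)}$ points. Apply the relative-error mechanism of Ghazi et al. (2025), in its version for $[0,1]$-valued queries. For $\varepsilon\le1$ and $\mu<1/2$, it gives distortion $1+\mu$ and additive error $\tilde O(d^{3/2}/(\mu\varepsilon))$, where $\tilde O$ hides logarithmic factors, including those in $n$ and $1/\delta$. Efficiency therefore cannot be dropped from Theorems 5.5 and 5.6.

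**Scope.** Since the distortion is an arbitrary constant, the bounds for estimation and solving extend to every loss within constant factors of $|x|$. This includes quantile regression at any fixed quantile. The bounds concern reuse of a release, and do not prevent privately solving one regression fixed in advance. The constants in Section 5 are very large, so those results say nothing about small fixed dimensions.

## 7 Conclusion

Under the noisy planted CSP hypothesis, $\ell_1$ regression has no efficient reusable private summary with constant distortion and additive error $\mathrm{poly}(d)\cdot n^{1-\Omega(1)}$. For linear sketch-and-solve, the obstacle is unconditional and survives hiding the randomness. Two questions remain open: whether Theorem 5.5 follows from LPN or LWE, and how fast the best efficient distortion grows with $d$.

## A Proofs for Section 4

We use the following identity here and in Appendix B. For $1\le j\le r$,
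$$
\prod_{\substack{1\le i\le r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(r!)^2}{(r-j)!\,(r+j)!}=2\prod_{i=1}^j\Big(1-\frac j{r+i}\Big)\le2e^{-j^2/(2r)}. \tag{2}
$$

**Proof of Lemma 4.1.** Lagrange interpolation gives $p(\theta_*)=\sum_{j=0}^tL_jp(\theta_j)$ for every polynomial $p$ of degree at most $t$. Since $0<\theta_*<\theta_1$, we have $L_0>0$. For $j\ge1$, (2) gives
$$
|L_j|=\frac{\theta_*}{\theta_j}\prod_{\substack{1\le i\le t\\ i\ne j}}\frac{\theta_i-\theta_*}{|\theta_i-\theta_j|}\le\frac{2\theta_*}{\theta_j}.
$$
Hence $\sum_{j\ge1}|L_j|\le\pi^2/12<1$. Move the terms with $L_j<0$ to the left side of the interpolation identity. Both sides are now nonnegative measures with the same total mass, which lies in $[1,2]$. After normalising, the left side is $\nu_1$ and the right side is $\nu_0$. ∎

**Proof of Lemma 4.3.** After overwriting, $G_{i,a}$ and $H_{i-1+a}$ are identical. Their acceptance probabilities therefore differ by at most $2\xi$. It remains to show that those of $G_{i,0}$ and $G_{i,1}$ differ by at most $\delta+2e^\varepsilon h^{-t/2}$.

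*A spectral estimate.* In $G_{i,a}$, the density of $(u,c)$ with respect to the uniform distribution is
$$
\sum_{J\subseteq[T]}\hat\mu_a(J)\prod_{j\in J}\langle u_j,c_j\rangle,\qquad \hat\mu_a(J)=\mathbb E_{b\sim\mu_a}(-1)^{\sum_{j\in J}b_j}.
$$
Let $\Psi(u,c)$ be the difference of the two densities. Its coefficients $\hat\mu_1(J)-\hat\mu_0(J)$ vanish for $|J|\le t$ and have absolute value at most $2$. Moreover,
$$
\prod_{j\in J}\langle u_j,c_j\rangle=h^{-|J|/2}\sum_{\iota\in[h]^J}\Big(\prod_{j\in J}u_{j,\iota_j}\Big)\Big(\prod_{j\in J}\sqrt h\,c_{j,\iota_j}\Big).
$$
As $(J,\iota)$ varies, the first factors are orthonormal functions of uniform $u$, and the second factors are orthonormal functions of uniform $c$. The inequalities of Cauchy–Schwarz and Bessel give, for all functions $f$ and $f'$,
$$
\big|\mathbb E_{u,c}[f(u)\Psi(u,c)f'(c)]\big|\le2h^{-t/2}\|f\|_2\|f'\|_2. \tag{3}
$$

*Using privacy.* Condition on all keys and on all rows except row $i$. These are independent of $(u,c)$ and have the same law in both experiments. Given them and $u$, the output of $\mathcal M$ has a law $P_u$ that does not depend on $c$ or $a$. Let $P$ be its law when row $i$ is zero.

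Privacy gives $P_u(\mathcal O)\le e^\varepsilon P(\mathcal O)+\delta$ for all $\mathcal O$. Write $\min(P_u,e^\varepsilon P)=f_uP$. Then $0\le f_u\le e^\varepsilon$, and $P_u-f_uP$ is a nonnegative measure of mass at most $\delta$.

Let $f'(o,c)\in[0,1]$ be the probability that the decoder accepts output $o$ on query $v_c$. The acceptance probability given $(u,c)$ is
$$
\int f_u(o)f'(o,c)\,dP(o)+R(u,c),\qquad 0\le R\le\delta.
$$
Applying (3) for each $o$ shows that the expectations of the integral in the two experiments differ by at most $2e^\varepsilon h^{-t/2}$. The expectations of $R$ differ by at most $\delta$. Summing over $i$ proves the lemma. ∎

## B Proofs for Sections 5.1 and 5.2

**Proof of Lemma 5.2.** *One scale.* For $r\ge1$, let $V_r=\{1,2,3\}\cup\{4,8,\dots,4r\}$, and define
$$
\omega_v=v^2\prod_{v'\in V_r\setminus\{v\}}\frac{v'^2}{v'^2-v^2}\qquad(v\in V_r).
$$
The products are the Lagrange coefficients at $0$ for the $r+3$ nodes $v^2$. Interpolating $s\mapsto sp(s)$ gives
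$$
\sum_v\omega_vp(v^2)=0\qquad\text{whenever }\deg p\le r+1. \tag{4}
$$

Partial fractions give $\sum_v\frac{\omega_v}{v^2+y^2}=\prod_v\frac{v^2}{v^2+y^2}$. Combine this with $\sum_v\omega_v=0$ and $v=\frac2\pi\int_0^\infty\big(1-\frac{y^2}{v^2+y^2}\big)dy$ to get
$$
-\sum_vv\,\omega_v=\frac2\pi\int_0^\infty y^2\prod_v\frac{v^2}{v^2+y^2}\,dy\ge\frac2{3\pi}e^{-\pi^2/6}=:c_0. \tag{5}
$$
The inequality keeps only $y\le1$, where the product is at least $\exp(-\sum_vv^{-2})$.

For $v=4j$, (2) gives
$$
|\omega_v|\le\frac{72\,v^2e^{-j^2/(2r)}}{(v^2-1)(v^2-4)(v^2-9)}.
$$
For $v\le3$, $|\omega_v|$ is bounded independently of $r$, because $\prod_{j\ge1}(1-9/(16j^2))^{-1}$ converges. So there is an absolute constant $C_0\ge1$ with
$$
|\omega_v|\le C_0v^{-4}e^{-v^2/(32r)}\qquad(v\in V_r). \tag{6}
$$

*All scales.* For integers $1\le y\le m/4$, we have
$$
\binom m{m/2+y}\Big/\binom m{m/2}\ge(1-2y/m)^y\ge e^{-4y^2/m}.
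$$
Since $2^{-m}\binom m{m/2}\ge(2m)^{-1/2}$, it follows that
$$
\Pr[|g|=2y]\ge m^{-1/2}e^{-4y^2/m}. \tag{7}
$$
For each $q$, take the weights $\omega_v$ for $r=r_q$. Note that $qv\le4qr_q\le m/4$ for $v\in V_{r_q}$. Define
$$
\psi_q(z)=\frac{-\omega_v}{2C_0\sqrt m\,\Pr[|g|=2qv]}\quad\text{if }|g(z)|=2qv\text{ with }v\in V_{r_q},
$$
and $\psi_q(z)=0$ otherwise.

We have $v^2/(32r_q)\ge4q^2v^2/m$, so (6) and (7) give $|\psi_q(z)|\le v^{-4}/2$. For a fixed $z$, different values of $q$ correspond to different values of $v$. Hence $\sum_q|\psi_q(z)|\le\frac12\sum_{v\ge1}v^{-4}<1$, which is property 1.

The function $\psi_q$ is invariant under permuting the coordinates and under $z\mapsto-z$. Averaging a polynomial of degree at most $r_q$ over these symmetries gives a polynomial in $g^2$ of degree at most $r_q/2$. Thus (4) gives property 2.

Finally, (5) and (6) give
$$
\mathbb E[|g|\psi_q]\ge\frac{c_0q}{C_0\sqrt m},\qquad \mathbb E|g\psi_q|\le\frac q{\sqrt m}\sum_{v\ge1}v^{-3}\le\frac{2q}{\sqrt m}.
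$$
Since $\mathbb E|g|\le\sqrt m$, property 3 holds with $\lambda=c_0/(2C_0)$. ∎

**Proof of Lemma 5.3.** Let $f$ be the indicator of $\sum_js_j\ge\lambda k/2$. By Hoeffding's inequality, each Fourier coefficient of $f$ has absolute value at most $\mathbb Ef\le e^{-\lambda^2k/8}$.

Choose $\lambda'\in(0,1/2)$ with $\mathsf H(\lambda')+\lambda'\le\lambda^2/8$, where $\mathsf H$ is the binary entropy in nats. There are at most $e^{\mathsf H(\lambda')k}$ sets of size at most $\lambda'k$. The part $f_{\rm low}$ of $f$ of degree at most $\lambda'k$ therefore satisfies $\|f_{\rm low}\|_\infty\le e^{-\lambda'k}$. The function $\varphi_k=(f-f_{\rm low})/(1+e^{-\lambda'k})$ has the required properties. ∎

**Proof of Proposition 5.1.** Put $w_q=\mathbb E|g\psi_q|/\mathbb E|g|$. By Lemma 5.2, $w_q\ge\lambda q/m$. Also $r_q\ge m/(256q^2)$. For large $m$, this gives
$$
\sum_qw_qr_q\ge\frac\lambda{256}\sum_{q\le\sqrt{m/128}}\frac1q\ge\frac{\lambda\ln m}{1024}. \tag{8}
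$$

*Construction.* Given $z$, label the groups independently. With probability $|\psi_q(z^{(j)})|$, group $j$ receives label $q_j=q$ and sign $s_j=\operatorname{sign}\psi_q(z^{(j)})$. With the remaining probability, it receives label $0$. Property 1 makes this possible. For $q\ge1$, let $J_q$ be the set of groups with label $q$. Define
$$
Y=\mathbf 1\{|J_q|\ge w_qD/2\text{ for all }q\ge1\}\prod_{q\ge1}\varphi_{|J_q|}\big((s_j)_{j\in J_q}\big),\qquad \Phi(z)=\mathbb E[Y\mid z].
$$
Then $|\Phi|\le1$. Let $Q$ have density $1-\Phi$ with respect to $U$.

*Uniformity.* Fix a labelling for which the indicator is $1$, and expand each $\varphi_{|J_q|}$ in its Fourier series. Every resulting term is a multiple of $\prod_{j\in J}s_j$, where $|J\cap J_q|>\lambda'w_qD/2$ for all $q\ge1$. We also have $\mathbb E[\mathbf 1\{q_j=q\}s_j\mid z]=\psi_q(z^{(j)})$. Hence $\Phi$ is a linear combination of functions
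$$
\prod_{j\in J}\psi_{q_j}(z^{(j)})\cdot(\text{a function of the groups outside }J),
$$
where, by (8),
$$
\sum_{j\in J}r_{q_j}>\frac{\lambda'D}2\sum_qw_qr_q\ge c_1D\ln m,\qquad c_1=\frac{\lambda\lambda'}{2048}.
$$
A monomial of total degree at most $c_1D\ln m$ has degree at most $r_{q_j}$ in some group $j\in J$. By property 2 and the independence of the groups, it is orthogonal to the displayed function. So $\Phi$ is orthogonal to all such monomials, including the constant one. Thus $Q$ is a probability distribution and is $\lfloor c_1D\ln m\rfloor$-wise uniform.

*The $L_1$ norm.* Let $\tilde U$ have density $|\Pi|/\mathbb E_U|\Pi|$ with respect to $U$. Then
$$
\mathbb E_Q|\Pi|\big/\mathbb E_U|\Pi|=\mathbb E_{\tilde U}[1-Y].
$$
The groups remain independent under $\tilde U$, and each receives label $q$ with probability $w_q$. Given the labels, the signs are independent. A sign with label $q$ has mean $\mathbb E[|g|\psi_q]/\mathbb E|g\psi_q|\ge\lambda$.

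For fixed $m$ there are finitely many labels, and each $w_q$ is positive. By Hoeffding's inequality, except with probability $e^{-\Omega_m(D)}$, every $q\ge1$ satisfies
$$
|J_q|\ge w_qD/2\qquad\text{and}\qquad\sum_{j\in J_q}s_j\ge\lambda|J_q|/2.
$$
On this event, Lemma 5.3 gives $1-Y\le\sum_q2e^{-\lambda'w_qD/2}$. Since $1-Y\le2$ always, the ratio is at most $e^{-\zeta D}$ for some $\zeta=\zeta(m)\in(0,1/2)$ and all large $D$.

Finally, the distributions with this order of uniformity form a rational polytope. We may replace $Q$ by a vertex that minimises $\mathbb E_Q|\Pi|$, and such a vertex is rational. ∎

**Proof of Lemma 5.4.** All limits are as $D\to\infty$, with $m$ and $t$ fixed. Divide $Z_0$ and $Z_1$ by $\mathbb E_U|\Pi|$. Then $Z_1$ is symmetric, $\mathbb E|Z_1|=1$, and $\mathbb E|Z_0|\le2e^{-\zeta D}$.

Under $\tilde U$, $\ln|Z_1|$ is a sum of $D$ i.i.d. bounded variables. Their mean is $\Lambda=\mathbb E[W\ln W]\ge0$, where $W=|g|/\mathbb E|g|$ under the uniform distribution. Put $\rho=\zeta/5$. The law of large numbers gives
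$$
\mathbb E\Big[|Z_1|\,\mathbf 1\big\{|Z_1|\notin[e^{(\Lambda-\rho)D},e^{(\Lambda+\rho)D}]\big\}\Big]=o(1). \tag{9}
$$
Set $T=\lceil e^{(\Lambda+2\rho)D}\rceil$ and $\theta_*=1/\lceil e^{4\rho D}\rceil$. For large $D$, $\theta_*\le1/(4t^2)$.

The terms of (1) with $b_j=0$ have total expected absolute value at most $2Te^{-5\rho D}=o(\theta_*T)$. Up to this error, we may replace $F$ by
$$
F_1(\theta)=\mathbb E\Big|\sum_jb_jZ_1^{(j)}\Big|.
$$

*Upper bound on $M_0$.* Split each $Z_1^{(j)}$ according to whether its absolute value exceeds $e^{(\Lambda+\rho)D}$. The small part has mean zero and variance at most $e^{(\Lambda+\rho)D}$. The large part has $L_1$ norm $o(1)$ by (9). So, uniformly in $\theta$,
$$
F_1(\theta)\le\sqrt{Te^{(\Lambda+\rho)D}}+o(T)=o(T).
$$
Also $F_1(0)=0$, and $\nu_0$ has mass $O(t^2\theta_*)$ away from $0$. Hence $M_0=o(\theta_*T)$.

*Lower bound on $M_1$.* Take $\theta=\theta_*$. Call $j$ *large* if $b_j=1$ and $|Z_1^{(j)}|\ge e^{(\Lambda-\rho)D}$. By Markov's inequality, the expected number of large indices is at most $\theta_*Te^{-(\Lambda-\rho)D}\le2e^{-\rho D}$.

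Given their absolute values, the summands have independent uniform signs. The conditional expectation of the absolute value of their sum is then at least the largest of these absolute values. By (9) and independence,
$$
F_1(\theta_*)\ge\sum_j\mathbb E\big[|Z_1^{(j)}|\,\mathbf 1\{j\text{ is the only large index}\}\big]\ge(1-o(1))\,\theta_*T.
$$
Thus $M_1\ge(1/2-o(1))\theta_*T$, which exceeds $KM_0$ for large $D$. ∎

**Proof of Theorem 5.5.** By Lemma 3.3, it suffices to rule out testers for all $K$ and $\eta$. For solvers, halving $\eta$ and padding with zero columns absorbs the change of size. Suppose that such a tester exists.

*Parameters.* Set $L=\lceil3/\eta\rceil$ and $t=\lceil20/\eta\rceil$. Choose a sufficiently large even $m$ with $\gamma c_1\ln m\ge7L$. Then choose $D$ large enough for Proposition 5.1 and Lemma 5.4, and large enough that $r=\lfloor c_1D\ln m\rfloor$ is covered by Hypothesis 3.4 and satisfies $\gamma r\ge6LD$. This fixes $Q'$, $T$, $\theta_*$, $M_0$ and $M_1$ as constants.

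For a CSP on $\kappa\to\infty$ variables, put
$$
n=\kappa^{LD},\qquad h=\lceil n^{\eta/3}\rceil.
$$
Then $\kappa^D\le n^{\eta/3}$. For large $\kappa$, we have $h^{t/2}\ge40n^2$, and Algorithm 1 uses $2hT\kappa^D\le d$ columns.

Encoded clauses have norm $m^{D/2}$ and keys have norm $\kappa^{D/2}$. Dividing the rows by $2hTm^D$ and the query by $T\kappa^D$ therefore puts them in the unit ball. This divides the loss by $\Gamma=2hT^2m^D\kappa^D=O(n^{2\eta/3})$.

*Some experiment leaks.* Fix a rational $\tau_0$ with $M_0<\tau_0<M_1/K$. Use the threshold $\tau=n\tau_0/\Gamma$, which exceeds $n^{1-\eta}$ for large $n$.

In $H_0$ and $H_n$, the unscaled row losses are i.i.d., with bounded laws that do not depend on $\kappa$. With probability $1-o(1)$, the loss is therefore at most $\tau$ in $H_0$ and at least $K\tau$ in $H_n$. The acceptance probabilities differ by at least $1/2-o(1)$. By Lemma 4.3, one of the $3n+1$ experiments has leakage greater than $1/(40n)$.

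*One block leaks.* Order the $N=2hT$ blocks. For an experiment $\mathcal E$ and $0\le l\le N$, let $\mathcal E_l$ overwrite with ones the unopened blocks among the first $l$. For some $\mathcal E$ and $l$, the acceptance probabilities of $\mathcal E_{l-1}$ and $\mathcal E_l$ differ by more than $1/(40nN)\ge n^{-2}$.

Define a procedure $\mathcal D_{\mathcal E,l}$ that takes $n$ clauses. It simulates $\mathcal E_{l-1}$ and returns the tester's answer, with one change: if block $l$ is unopened, it encodes the zeros in that block by the input clauses. It does not need the key of that block, because the key is absent from the query and $\mathrm{Enc}(1)$ does not use it. There are two cases:

- On clauses from $Q'_\sigma$ with $\sigma$ uniform, the procedure simulates $\mathcal E_{l-1}$.
- On uniform clauses, it simulates $\mathcal E_l$.

All distributions involved have rational probabilities and can be sampled in polynomial time with exponentially small error.

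*The distinguisher.* Take $n^6\le\kappa^{\gamma r}$ input clauses and split them into $n^5$ batches of size $n$. In each batch, negate an independent uniformly random set of variables. This preserves uniform clauses. It turns planted batches into independent planted batches with uniform assignments.

For every pair $(\mathcal E,l)$, estimate the acceptance probability of $\mathcal D_{\mathcal E,l}$ twice: on these batches, and on $n^5$ freshly generated uniform batches. By Hoeffding's inequality and a union bound, all estimates are within $n^{-2}/5$ of their means with probability $1-o(1)$.

Answer "planted" if the two estimates differ by more than $n^{-2}/2$ for some pair. This answer is correct with probability $1-o(1)$ in both cases, and the running time is polynomial in $\kappa$. This contradicts Hypothesis 3.4 with $\alpha=2^{-D}$. ∎

## C Proofs for Section 5.3

We use two published facts.

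1. One-way functions give stateless signature schemes that are existentially unforgeable under chosen-message attack (Rompel, 1990; Goldreich, 2004).
2. The PCP theorem holds in the following witness-preserving form (see Ullman and Vadhan, 2020). There are a constant $\gamma_0\in(0,1)$ and a polynomial-time map from circuits to 3-CNF formulas with two properties. A satisfying input of the circuit can be efficiently converted to a satisfying assignment. Any assignment violating less than a $\gamma_0$ fraction of the clauses can be efficiently converted to a satisfying input.

**Proof of Theorem 5.6.** *Two seminorms.* Consider a 3-CNF formula on $p$ variables and a vector $z=(z_0,\dots,z_p)\in\mathbb R^{p+1}$. Let $l_1,l_2,l_3$ be the values $\pm z_i$ of the literals of a random clause, and let $l$ be a random one of the three. Define
$$
N_1(z)=\mathbb E\Big[2\max(|l|,|z_0|)+\max\big(\tfrac12|l_1+l_2+l_3-z_0|,|z_0|\big)\Big],\qquad N_2(z)=\mathbb E|l|+2|z_0|.
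$$
Since $2\max(|s|,|s'|)=|s+s'|+|s-s'|$, we can write $N_i(z)=\sum_{w\in W_i}|\langle w,z\rangle|$ for explicit polynomial-size lists $W_i$ with $\sum_{w\in W_i}\|w\|_2=O(1)$. For a satisfying $\pm1$ assignment with $z_0=1$, we have $N_1=N_2=3$.

In general, $N_1-N_2=E_1+E_2$, where
$$
E_1=\mathbb E\big||l|-|z_0|\big|,\qquad E_2=\mathbb E\big(\tfrac12|l_1+l_2+l_3-z_0|-|z_0|\big)_+ .
$$
Negate $z$ if necessary so that $z_0\ge0$, and round the other coordinates to their signs. A violated clause has all $l_i\le0$, so
$$
\tfrac12|l_1+l_2+l_3-z_0|-z_0\ge z_0-\tfrac12\sum_i\big||l_i|-z_0\big|.
$$
If at least a $\gamma_0$ fraction of the clauses is violated, then $\gamma_0z_0\le E_2+\frac32E_1$. In that case
$$
N_2\le3z_0+E_1\le(6/\gamma_0)(N_1-N_2).
$$
Put $\rho=1/(1+\gamma_0/6)$. It follows that any $z$ with $N_2(z)>\rho N_1(z)$ rounds to an assignment violating less than a $\gamma_0$ fraction.

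*The dataset.* Fix $D$ with $\rho^D<1/(2K)$. Generate signature keys with security parameter $\kappa$. Apply the PCP map to the circuit that verifies a $\kappa$-bit message and its signature. Take $n=\mathrm{poly}(\kappa)$ with $(p+1)^D\le n^{\eta/2}$.

Sign $n$ independent uniform messages, and convert them to satisfying assignments $z^1,\dots,z^n$ with $z^i_0=1$. Row $i$ of $A$ is $(z^i)^{\otimes D}/(p+1)^D$, padded with zeros.

*Extracting a signature.* For a matrix $A'$ and $0\le j\le D$, let
$$
\Sigma_j(A')=\sum_{w_1,\dots,w_j\in W_2}\ \sum_{w_{j+1},\dots,w_D\in W_1}\|A'(w_1\otimes\cdots\otimes w_D)\|_1 .
$$
Then $\Sigma_0(A)=\Sigma_D(A)=3^Dn/(p+1)^D\ge n^{1-\eta/2}$. If $\tilde A$ is accurate, homogeneity gives
$$
\Sigma_0(\tilde A)\le K\Sigma_0(A)+O(n^{1-\eta}),\qquad \Sigma_D(\tilde A)\ge\Sigma_D(A)-O(n^{1-\eta}).
$$
For large $n$, we get $\Sigma_D(\tilde A)>\rho^D\Sigma_0(\tilde A)$. So $\Sigma_j(\tilde A)>\rho\Sigma_{j-1}(\tilde A)$ for some $j$.

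These two quantities are the sums of $N_2(z)$ and of $N_1(z)$ over the same polynomially many vectors $z$. The vectors are obtained by contracting a row of $\tilde A$ with the $w_i$ in all positions except $j$. One of them has $N_2(z)>\rho N_1(z)$, and we can find it by enumeration. Thus, with probability at least $3/4$, we compute a validly signed message from $\tilde A$ and the verification key.

By unforgeability, with probability $3/4-o(1)$ it is one of the $n$ original messages. If row $i$ is replaced by zero, however, the extracted message is independent of message $i$. Privacy therefore bounds the probability of extracting an original message by
$$
n(e^\varepsilon2^{-\kappa}+\delta)\le\tfrac1{10}+o(1),
$$
a contradiction. ∎
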